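# Semidefinite descriptions of datasets: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a polynomial level set to a dataset imposes one linear inequality per point. We study how small a linear matrix inequality with auxiliary variables can be and still replace these inequalities. We show that (a) a random polytope with $v$ vertices in a positively curved body of $\mathbb R^n$ is the projection of a spectrahedron of size $v^{1/4+o(1)}$ if $n\le 17$, and so is every $v$-gon with polynomially bounded integer coordinates, and (b) projections of spectrahedra of size $m$ approximate every planar convex body within $m^{-8+o(1)}$, and every positively curved body in dimension $n\le17$ within $m^{-8/(n-1)+o(1)}$. These exponents are optimal. In every higher dimension, the bound for random polytopes holds with an exponent below $1/3$. The construction also applies to separating polynomials of any fixed degree that have nondegenerate contact with the data.

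## 1 Introduction

Covering a finite set $S\subset\mathbb R^n$ by a polynomial level set, or separating it from another set, leads to optimization over the polyhedral cone
$$
\mathcal C_d(S)=\{\theta\in\mathbb R[x]:\ \deg\theta\le d,\ \theta(x)\ge0\ \ \forall x\in S\}.\tag{1}
$$
Lasserre and Magron [12] proposed to replace the $|S|$ inequalities in (1) by one linear matrix inequality (LMI), built from the moments of a measure on $S$. Their guarantee of exactness for arbitrary weights uses a matrix of size $|S|$. Their smaller exact relaxations use a measure that depends on the unknown optimal solution. This leaves a basic question: *how small can an LMI be if it must replace the data for every objective?*

We allow auxiliary variables. For $d=1$ the question is then that of the semidefinite extension complexity of $\operatorname{conv}S$ [7, 8]. A description of size $m$ has $O(m^4)$ coefficients. Accordingly, Gouveia, Robinson and Thomas [9] proved that a generic polytope with $v$ vertices needs size $\Omega(v^{1/4})$. Briët, Dadush and Pokutta [4] obtained $\Omega((v/\log v)^{1/4})$ for some polygons with integer coordinates of size $O(v^2)$.

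The best previous upper bounds known to us use only linear programming. Shitov [16] proved the bound $O(v^{2/3})$ for polygons. Kwan, Sauermann and Zhao [11] proved that random polytopes in a ball, or on a sphere, have linear extension complexity $\Theta(v^{1/2})$. These results leave open whether semidefinite constraints save any power of $v$ on unstructured data.

There is a similar gap for approximation. Polytopes with $m$ facets or vertices achieve Hausdorff error $O(m^{-2/(n-1)})$ [5, 6]. O'Reilly and Chandrasekaran [14] showed that linear images of the set of $m\times m$ density matrices cannot have a worst-case exponent above $4/(n-1)$. For general projections of spectrahedra, studied in high dimension by Barvinok [2], counting coefficients only excludes exponents above $8/(n-1)$.

### Contributions and Paper Outline

We show that the counting bounds are attained. Put
$$
\alpha_k=\max\Big\{\frac14,\ \frac13-\frac4{3k}\Big\},
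$$
so that $\alpha_k=1/4$ for $k\le16$ and $\alpha_k<1/3$ for every $k$.

1. In Section 2, we store an arbitrary table with up to about $m^4$ entries in an LMI of size about $m$, with a controlled error when the address is wrong (Proposition 1).

2. In Section 3, we use such tables to factor nonnegative matrices of bounded rank whose small entries form blocks at each of a sequence of scales. For $N$ rows, the factorization has size about $N^{\alpha_k}$, where $k$ measures the branching of the blocks (Theorem 1).

3. In Section 4, we obtain LMIs of size about $|S|^{\alpha_k}$ for fitting $k$-dimensional datasets (Theorem 2). We then prove the fourth-root law for integer polygons (Theorem 3) and random polytopes (Theorem 4), and derive the approximation rates (Theorem 5).

The exponent for $n\ge18$ remains open. So do the cases of polygons with arbitrary real coordinates and of bodies without curvature bounds for $n\ge3$. The results are asymptotic, and we make no claim of practical efficiency.

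## 2 Semidefinite Lifts

### 2.1 Problem Formulation

For a convex set $Q$, let $\operatorname{sxc}(Q)$ be the least $m$ such that
$$
Q=\{z:\ \exists X\in\mathbb S^m_+,\ (z,X)\in\mathcal V\}
$$
for some affine subspace $\mathcal V$. Here $\mathbb S^m_+$ is the cone of real positive semidefinite $m\times m$ matrices. If $Q$ is bounded and nonempty, then $z$ is an affine function of $X$ on $\mathcal V$.

We write $\mathbb B$ for the Euclidean unit ball, $[A]=\{1,\dots,A\}$, and $\|\cdot\|$ for the operator norm. Implicit constants depend only on parameters that are declared fixed. For $u\ge16$, the symbol $\Psi(u)$ stands for
$$
\exp\big(O(\sqrt{\log u}\,\log\log u)\big)=u^{o(1)} .
$$

### 2.2 Matrix Formulation

Our matrices have finitely many rows and possibly infinitely many columns. The positive semidefinite rank $\operatorname{prk}M$ is the least $m$ such that $M(x,y)=\langle X_x,Y_y\rangle$ with $X_x,Y_y\in\mathbb S^m_+$. A *rectangle* is a product of a set of rows and a set of columns. We use three elementary rules.

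* **(R1)** The function $\operatorname{prk}$ is subadditive. It does not increase when we transpose, delete rows or columns, or adjoin nonnegative combinations of rows or of columns. Hence, if $M$ is partitioned into rectangles, $\operatorname{prk}M$ is at most the sum of their values of $\operatorname{prk}$.
* **(R2)** If the rows of $M$ are nonnegative combinations of $p$ nonnegative vectors, then $\operatorname{prk}M\le p$.
* **(R3)** If $\operatorname{prk}(M\pm E)\le p$, and $\xi\in[-1,1]$ depends only on the row or only on the column, then $\operatorname{prk}(M+\xi E)\le2p$.

The next lemma is the easy direction of the factorization theorem of Yannakakis [18] and Gouveia, Parrilo and Thomas [8].

**Lemma 1.** *Let $\Theta\subset\mathcal C_d(S)$ and $m=\operatorname{prk}(\theta(x))_{x\in S,\theta\in\Theta}$. There is a convex cone $\mathcal K$ with $\Theta\subset\mathcal K\subset\mathcal C_d(S)$ and $\operatorname{sxc}(\mathcal K)\le m$. If $S$ and $\Theta$ are the vertices and the facet functionals of a full-dimensional polytope $P$, then $\operatorname{sxc}(P)\le m$ and $\operatorname{sxc}(\mathcal C_1(S))\le m$.*

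**Proof.** Write $\theta(x)=\langle X_x,Y_\theta\rangle$, and take
$$
\mathcal K=\{\theta:\ \exists Y\succeq0,\ \theta(x)=\langle X_x,Y\rangle\ \forall x\in S\}.
$$
In the second case $\Theta$ generates $\mathcal C_1(S)$, and $P=\{z:\exists X\succeq0,\ \theta(z)=\langle X,Y_\theta\rangle\ \forall\theta\in\Theta\}$. ∎

### 2.3 Storing a table in a small LMI

Let $\sigma_1\ge\dots\ge\sigma_h>0$, and consider alphabets $\Sigma_g=[A_g]\times[A_g]\times[C_g]$ with
$$
A_g/C_g\le(\sigma_{g-1}/\sigma_g)^4,\qquad 2\le g\le h.\tag{2}
$$
Let $W=\Sigma_1\times\dots\times\Sigma_h$. For words $w,w'\in W$, put
$$
\chi_g(w,w')=\mathbf 1[w_g\ne w'_g],\qquad D=\sum_g\sigma_g\chi_g .
$$
Finally, let
$$
\Lambda=\max_g|\Sigma_g|,\qquad m=\Big\lceil\max_gA_g\cdot\prod_g\sqrt{A_gC_g}\Big\rceil,\qquad \gamma_0=2\sqrt{\log(13h|W|^2)} .
$$

**Proposition 1.** *For every $F:W\to[-1,1]$ and every $\gamma\ge4\gamma_0+6$,*
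$$
\operatorname{prk}\big(\sigma_h(F(w)-F(w'))+\gamma D(w,w')\big)=O(h\Lambda m).
$$

When all $C_g$ equal $1$, the product in $m$ is $|W|^{1/4}$. One square root comes from dividing an address into two halves, as in the linear constructions of [11] and of Hrubeš and Talebanfard [10]. The other comes from encoding $m^2$ values by vectors of dimension $O(m)$, in the spirit of the factorizations of Lee, Wei and de Wolf [13]. The main task is to keep the cost of the second step within the penalty $D$.

**Proof.** Write $w=(a,b,c)$, where $a,b\in\prod[A_g]$ and $c\in\prod[C_g]$. Let $V$ be the set of pairs $v=(a,c)$, so that $|V|\le m^2$.

*Step 1: functions as quadratic forms.* Number $V$ lexicographically, with $c$ most significant, followed by $a_1,\dots,a_h$. Let $i(v)$ and $j(v)$ be the residues of the number of $v$ modulo $m$ and $m+1$. The map $v\mapsto(i(v),j(v))$ is injective. Thus a function $\phi$ on $V$ defines an $m\times(m+1)$ matrix $[\phi]$, with zeros in the unused positions. We have
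$$
\mu+\phi(v)=\frac12\begin{pmatrix}e_{i(v)}\\ e_{j(v)}\end{pmatrix}^{\!T}\begin{pmatrix}\mu I&[\phi]\\ [\phi]^T&\mu I\end{pmatrix}\begin{pmatrix}e_{i(v)}\\ e_{j(v)}\end{pmatrix},\tag{3}
$$
and the middle matrix is positive semidefinite if $\|[\phi]\|\le\mu$.

For $G:W\to[-1,1]$ and $w'=(a',b',c')$, define
$$
\phi_{w',g}(a,c)=G(a,b',c')\,\mathbf 1[c=c',\ a_{<g}=a'_{<g},\ a_g\ne a'_g].
$$
This function is supported in an interval of $s_g=\prod_{l\ge g}A_l$ consecutive numbers. By (2),
$$
s_g/m\le\prod_{l>g}\sqrt{A_l/C_l}\le(\sigma_g/\sigma_h)^2 .
$$
Therefore each row and each column of $[\phi_{w',g}]$ has at most $2(\sigma_g/\sigma_h)^2$ nonzero entries.

Put $\mu_g=\gamma_0\sigma_g/\sigma_h$. Call $G$ *good* if $\|[\phi_{w',g}]\|\le\mu_g$ for all $w'$ and $g$, and the same holds with the roles of $a$ and $b$ exchanged.

*Step 2: good tables.* Let $G$ be good, and put
$$
T(w,w')=\mathbf 1[c=c']\,G(a,b',c).
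$$
With $v=(a,c)$ and $v'=(a',c')$, we have
$$
T(w,w')-G(w')=\sum_g\phi_{w',g}(v)-G(w')\mathbf 1[v\ne v'].\tag{4}
$$
Consider $\phi_{w',g}(v)+\mu_g\chi_g$ on the rows with a fixed letter $w_g$. The columns with that letter vanish, and (3) factors the others. So this matrix has $\operatorname{prk}\le\Lambda(2m+1)$.

For the last term of (4), let $g_0\ge0$ be minimal with $\prod_{g>g_0}A_gC_g\le m$. Then $\prod_{g\le g_0}A_gC_g\le\Lambda m$. Put
$$
E_1=\mathbf 1[v_{\le g_0}\ne v'_{\le g_0}],\qquad E_2=\mathbf 1[v_{>g_0}\ne v'_{>g_0}].
$$
Then
$$
\tfrac32(E_1+E_2)-G(w')\mathbf 1[v\ne v']=\tfrac32(E_1^2+E_2^2)-G(w')(E_1^2+E_2^2-E_1E_2).
$$
The right side is a positive semidefinite quadratic form in $(E_1,E_2)$. For a fixed column, $E_1$ and $E_2$ are linear functions of the coordinate vectors indexed by $v_{\le g_0}$ and $v_{>g_0}$. Hence this matrix has $\operatorname{prk}\le(\Lambda+1)m$.

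Moreover, $\sum_g\chi_g-E_1-E_2$ is the sum of the nonnegative matrices
$$
\chi_g-\mathbf 1[v_g\ne v'_g]\ \ (g\le h),\qquad\sum_{g\le g_0}\mathbf 1[v_g\ne v_g']-E_1,\qquad\sum_{g>g_0}\mathbf 1[v_g\ne v_g']-E_2 .
$$
Each has at most $\Lambda m$ distinct rows. By (R1), (R2) and (4), the matrix
$$
T-G(w')+\sum_g(\mu_g+\tfrac32)\chi_g
$$
has $\operatorname{prk}=O(h\Lambda m)$. Exchanging rows with columns, $a$ with $b$, and $G$ with $-G$ gives the same bound for $G(w)-T+\sum_g(\mu_g+\frac32)\chi_g$. Add the two matrices. Since $\operatorname{prk}\chi_g\le\Lambda$, we may increase the coefficients of the $\chi_g$, and obtain
$$
\operatorname{prk}\big(\pm\sigma_h(G(w)-G(w'))+\tfrac\gamma2D\big)=O(h\Lambda m).\tag{5}
$$

*Step 3: arbitrary tables.* Choose independent uniform signs $R(w)$, and put $G=RF$. We use the following case of the matrix Rademacher inequality [17]. Multiply the entries of a fixed $m\times(m+1)$ matrix by independent uniform signs. If all rows and columns have squared Euclidean norm at most $s$, then the operator norm exceeds $\mu$ with probability at most $(2m+1)e^{-\mu^2/(2s)}$.

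Since $m\le|W|$, the probability that $R$ or $G$ is not good is at most $12h|W|^2e^{-\gamma_0^2/4}<1$. Fix signs for which both are good. The identity
$$
F(w)-F(w')=R(w)\big(G(w)-G(w')\big)+G(w')\big(R(w)-R(w')\big),
$$
together with (5) and (R3), completes the proof. ∎

## 3 Factorization across Scales

### 3.1 Rescaling

We will magnify the small entries of a matrix repeatedly, using changes of coordinates from a short list. Fix $r\ge1$ and put $\rho=4\sqrt r$.

**Lemma 2.** *For $0<\tau\le1/2$ there is a set $\mathcal U$ of $\tau^{-O(1)}$ invertible $r\times r$ matrices with the following property. Let $\tau\le t\le1$, let $P\subset\mathbb B$ be finite, and let $Q\subset\rho\mathbb B$ satisfy $|\langle p,q\rangle|\le t$ on $P\times Q$. Then some $U\in\mathcal U$ satisfies*
$$
UP\subset\mathbb B,\qquad t^{-1}U^{-T}Q\subset\rho\mathbb B .
$$

**Proof.** Let $Z=\operatorname{conv}(\pm P\cup(t/\rho)\mathbb B)$. Then $Z\subset\mathbb B$, and $|\langle z,q\rangle|\le t$ on $Z\times Q$. John's theorem gives $U_0$ with $r^{-1/2}\mathbb B\subset U_0Z\subset\mathbb B$. Consequently,
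$$
\|U_0\|\le\rho/\tau,\qquad\|U_0^{-1}\|\le\sqrt r,\qquad|U_0^{-T}q|\le\sqrt r\,t\quad(q\in Q).
$$
Round the entries of $U_0/2$ to the nearest multiples of $1/(2r^{3/2})$. The result has the form $U=(I/2+E)U_0$ with $\|E\|\le1/4$, so it satisfies both inclusions. There are $\tau^{-O(1)}$ possible results. ∎

### 3.2 Matrices that split at every scale

**Definition 1.** A nonnegative matrix *splits at $\sigma$ with gap $L$* if there are nonempty rectangles, called *blocks*, with pairwise disjoint row sets and pairwise disjoint column sets, such that the entries in the blocks are at most $\sigma$ and all other entries are at least $L\sigma$. There may be no blocks.

This property passes to submatrices. If a matrix splits at two thresholds with gap $L>1$, each block for the smaller threshold lies in a block for the larger one. Well-separated blocks at a single scale are also the starting point of [11].

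**Theorem 1.** *Fix $r,k\ge1$. There is a constant $c_0$ for which the following holds. Let $M$ be a nonnegative matrix of rank at most $r$, with at most $N$ rows and entries at most $\sigma_0$. Let $H\ge1$ and $L\ge c_0(H+\log N)^2$. Let $\sigma_0>\dots>\sigma_H$ have ratios $t_g=\sigma_g/\sigma_{g-1}\in[\tau,1/L]$. Regard $M$ as the only block of level $0$, and assume that*

* *(A1) for $1\le g\le H$, $M$ splits at $\sigma_g$ with gap $L$, which defines the blocks of level $g$;*
* *(A2) each block of level $g-1$ contains at most $Lt_g^{-k/2}$ blocks of level $g$;*
* *(A3) each block of level $H$ has one row.*

*Then*
$$
\operatorname{prk}M\le\tau^{-O(1)}L^{O(H)}N^{\alpha_k}.\tag{6}
$$

**Proof.** Call a matrix *cheap* if it satisfies a bound of the form (6).

*Step 1: addresses.* For a row $x$, let $j_g(x)$ be the integer part of $\log_2$ of the number of rows in its block of level $g$. Put $j_g(x)=0$ if there is no such block. There are at most $L^H$ sequences $(j_g(x))_g$. By (R1), we may retain only the rows with one fixed sequence, and discard the blocks that lose all their rows.

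A block of level $g-1$ now contains at most $n_g-2$ blocks of level $g$, where
$$
n_g=2+\big\lfloor\min\{2^{j_{g-1}-j_g+1},\,Lt_g^{-k/2}\}\big\rfloor .
$$
Thus $\prod n_g\le4^HN$ and $n_g\le3Lt_g^{-k/2}$. Set
$$
\beta_g=\min\{n_g^{1/2},(n_gt_g^{-4})^{1/3}\},\qquad A_g=\lceil\beta_g\rceil,\qquad C_g=\lceil2n_g/\beta_g^2\rceil .
$$
Then (2) holds, $n_g\le|\Sigma_g|\le12n_g$, and
$$
\sqrt{A_gC_g}\le\sqrt6\,\max\{n_g^{1/4},\,n_g^{1/3}t_g^{2/3}\}\le L^{O(1)}n_g^{\alpha_k}.
$$

Within each block of level $g-1$, label the blocks of level $g$ by distinct letters of $\Sigma_g$. Reserve one letter for rows that lie in no block of level $g$, and another for such columns. Every row $x$ and every column $y$ thereby receives a word, with letters $x_g$ and $y_g$. Their first $g$ letters agree if and only if they lie in a common block of level $g$.

Put $D=\sum_{g=1}^H\sigma_g\mathbf 1[x_g\ne y_g]$, which is cheap. Proposition 1 gives $\gamma=O(\sqrt{H+\log N})$ such that
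$$
\sigma_h\big(F(x_{\le h})-F(y_{\le h})\big)+\gamma D\quad\text{is cheap}\tag{7}
$$
for every $0\le h\le H$ and every table $F$ with values in $[-1,1]$.

*Step 2: local coordinates.* By John's theorem, we can write $M(x,y)=\sigma_0\langle p_x^0,q_y^0\rangle$ with $p^0_x\in\mathbb B$ and $q^0_y\in\rho\mathbb B$ in $\mathbb R^r$. Inductively, apply Lemma 2 with $t=t_g$ to each block of level $g$. If $U$ is the resulting matrix, put
$$
p_x^g=Up_x^{g-1},\qquad q_y^g=t_g^{-1}U^{-T}q_y^{g-1}
$$
for the rows and columns of that block. For rows and columns in no block of level $g$, use the zero vector. Then $|p_x^g|\le1$ and $|q_y^g|\le\rho$. The matrix
$$
M_g(x,y)=\sigma_g\langle p_x^g,q_y^g\rangle
$$
is defined for all pairs, and equals $M$ on the blocks of level $g$.

*Step 3: passing from one level to the next.* Put
$$
R_g=M_{g-1}-M_g-\tfrac L2\sigma_g\mathbf 1[x_g\ne y_g].
$$
We claim that $R_g+(\rho+1)\gamma D$ is cheap.

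The *type* of a row $x$ consists of the letter $x_g$, the matrix $U$ of its block of level $g$ (if any), and the cube $\mathcal Q$ containing $p_x^{g-1}$ in a grid of side $t_g/(4r)$. There are $\tau^{-O(1)}$ types, so we may restrict to one. Let $F$ be the indicator of the set of prefixes $x_{<g}$ of rows of this type.

In each column $y$, the entry $R_g(x,y)$ is the value at $(p_x^{g-1},p_x^g)$ of the affine function
$$
\psi_y(p,p')=\sigma_{g-1}\langle p,q_y^{g-1}\rangle-\sigma_g\langle p',q_y^g\rangle-\tfrac L2\sigma_g\mathbf 1[x_g\ne y_g]
$$
on the box $\mathcal Q\times[-1,1]^r$. On this box, the first term varies by at most $\sigma_g$, and the second has absolute value at most $4r\sigma_g$. We may assume $L\ge8r+2$. There are three cases.

* *$F(y_{<g})=1$ and $y_g=x_g$.* The column shares a block of level $g$ with some row of this type. It therefore uses the same $U$ as every row of this type, and the column of $R_g$ is zero.
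* *$F(y_{<g})=1$ and $y_g\ne x_g$.* Some row $x'$ of this type first differs from $y$ at position $g$. Hence $M_{g-1}(x',y)=M(x',y)\ge L\sigma_g$, and $\psi_y\ge(L/2-1-4r)\sigma_g\ge0$ on the box.
* *$F(y_{<g})=0$.* Then $\psi_y\ge-\rho\sigma_{g-1}-L\sigma_g\ge-(\rho+1)\sigma_{g-1}$ on the box.

Consequently, every column of
$$
R_g+(\rho+1)\sigma_{g-1}\big(1-F(y_{<g})\big)
$$
is zero or is given by an affine function that is nonnegative on the box. Applying (R2) to the vertices of the box bounds the $\operatorname{prk}$ of this matrix by $4^r$. Since $F(x_{<g})=1$ on our rows, (7) shows that
$$
\sigma_{g-1}\big(F(y_{<g})-1\big)+\gamma D
$$
is cheap. Adding $\rho+1$ times this matrix to the preceding one proves the claim.

*Step 4: the last level.* Define a vector-valued table by $F(w)=p_x^H$ if $w$ is the word of a row $x$, and $F(w)=0$ otherwise. This is well defined by (A3). Identifying rows and columns with their words inside $F$, we have
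$$
M_H(x,y)=\sigma_H\langle F(y),q_y^H\rangle+\sum_{i=1}^r(q_y^H)_i\,\sigma_H\big(F_i(x)-F_i(y)\big).
$$
The first term depends only on the column. It is zero or an entry of $M$, so it is nonnegative. By (7) and (R3), $M_H+r\rho\gamma D$ is cheap.

Finally, telescoping gives
$$
M=\sum_{g=1}^H\big(R_g+(\rho+1)\gamma D\big)+\big(M_H+r\rho\gamma D\big)+\Big(\frac L2-H(\rho+1)\gamma-r\rho\gamma\Big)D .
$$
For large $c_0$ the last coefficient is nonnegative, and (6) follows. ∎

## 4 Application to Data Fitting

### 4.1 Covering and Separation Problems

**Definition 2.** Let $0<\delta\le1/16$ and $\kappa=\log^2(1/\delta)$. A finite set $S\subset\mathbb B$ is *$k$-dimensional at resolution $\delta$* if

* each ball of radius $\delta$ contains at most $\kappa$ points of $S$, and
* for $R\ge s\ge\delta$, each ball of radius $R$ contains at most $\kappa(R/s)^k$ points of any $s$-separated subset of $S$.

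A polynomial in $\mathcal C_d(S)$ has *quadratic contact* with $S$ if some positive multiple $\theta$ of it satisfies
$$
\kappa^{-1}\operatorname{dist}(x,Z)^2-\kappa\delta^2\le\theta(x)\le\kappa\operatorname{dist}(x,Z)^2+\kappa\delta^2\qquad\forall x\in S,\tag{8}
$$
for some nonempty $Z\subset\mathbb B$ with $|Z|\le\kappa$. The set $Z$ may depend on the polynomial.

The model case is a sample from a smooth $k$-dimensional manifold, with a level set that touches the manifold nondegenerately at finitely many points.

**Theorem 2.** *Fix $n,d,k\ge1$, and let $S\subset\mathbb R^n$ be $k$-dimensional at resolution $\delta$. There is a convex cone $\mathcal K\subset\mathcal C_d(S)$ that contains every polynomial having quadratic contact with $S$, and satisfies*
$$
\operatorname{sxc}(\mathcal K)\le|S|^{\alpha_k}\,\Psi(1/\delta).
$$

**Proof.** By Lemma 1, it suffices to bound $\operatorname{prk}M$, where $M=(\theta(x))$ has a column for each $\theta\in\mathcal C_d(S)$ satisfying (8). Its rank is at most $\binom{n+d}d$. Since $|S|\le\kappa^2\delta^{-k}$, we may assume that $\delta$ is small. Put
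$$
\lambda=\log(1/\delta),\qquad H=\lceil\sqrt\lambda\,\rceil,\qquad L=\lceil\lambda^3\rceil,\qquad R=6\kappa^2\sqrt L .
$$

Fix $s\in[\delta,1]$. Choose a maximal $s$-separated set $Y\subset S$, and assign each row to a point of $Y$ within distance $s$. For each column, the set
$$
Y_\theta=\{y\in Y:\operatorname{dist}(y,Z)\le Rs\}
$$
has at most $T=\lceil\kappa^2R^k\rceil$ elements. A random map $Y\to[T^2]$ is injective on a given set of at most $T$ elements with probability at least $1/2$. By a union bound, there are $O(T\lambda)$ maps such that one of them is injective on each such set.

Group the columns by a map that is injective on $Y_\theta$. Within each group, group the rows by the value of that map at their assigned point. In a resulting rectangle, at most one $y\in Y_\theta$ has the relevant value. Call the column *near* if this $y$ exists and $\operatorname{dist}(y,Z)\le3\kappa s$, and *far* otherwise. By (8):

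* a near column is at most $17\kappa^3s^2$ on the rows assigned to $y$, and at least $(\kappa^{-1}(R-1)^2-\kappa)s^2\ge17L\kappa^3s^2$ on the other rows of the rectangle;
* a far column is at least $s^2$ on all rows of the rectangle.

Separating near and far columns partitions $M$ into $\lambda^{O(1)}$ rectangles. Each splits with gap $L$, either at $17\kappa^3s^2$ or, with no blocks, at $s^2/L$.

Do this for $s_g=\delta^{g/H}$, $1\le g\le H$, and intersect the partitions. At the last scale, at most $\kappa$ rows are assigned to each point. A further division into at most $\kappa$ row classes therefore ensures (A3). There are now $\lambda^{O(H)}$ rectangles.

Take $\sigma_0=17\kappa^3$. In each rectangle, the ratios $t_g$ are within a factor $\lambda^{O(1)}$ of $\delta^{2/H}$, so they lie in $[\delta^{3/H},1/L]$. If level $g$ has blocks, then $t_g=(s_g/s_{g-1})^2$, where $s_0=1$. The blocks inside one block of level $g-1$ correspond to $s_g$-separated points in a ball of radius $2s_{g-1}$. There are at most $2^k\kappa\,t_g^{-k/2}$ of them, so (A2) holds. Theorem 1 and (R1) give
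$$
\operatorname{prk}M\le\delta^{-O(1/H)}\lambda^{O(H)}|S|^{\alpha_k}=|S|^{\alpha_k}\Psi(1/\delta).\qquad∎
$$

For two datasets, the constraints $\theta\in\mathcal K(S_1)$ and $-\theta\in\mathcal K(S_2)$ admit only polynomials that separate the data. For every objective, they retain each optimal separator for which $\theta$ and $-\theta$ have quadratic contact with the respective datasets. In the next two subsections $d=1$, and the descriptions are exact.

### 4.2 Planar Datasets

**Theorem 3.** *Let $S\subset\{0,\dots,B\}^2$, with $B\ge16$, and let $v$ be the number of vertices of $\operatorname{conv}S$. Then*
$$
\operatorname{sxc}(\operatorname{conv}S)\le v^{1/4}\,\Psi(B).
$$

For $B=v^{O(1)}$ this is $v^{1/4+o(1)}$, which matches the lower bound of [4].

**Proof.** We may assume that $B$ is large and that the polygon has interior. Let $f$ be the convex function describing its lower boundary. Let $M$ be the matrix of vertical distances from the lower vertices to the lines of the lower edges.

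Each vertex of the polygon is a convex combination of lower vertices plus a nonnegative vertical shift. Adjoining the other vertices therefore increases $\operatorname{prk}M$ by at most one. The upper edges are treated symmetrically, and there are at most two vertical edges. By Lemma 1, it suffices to bound $\operatorname{prk}M$. The rank of $M$ is at most $3$, and its nonzero entries lie in $[1/B,2B^2]$.

Let $\Gamma$ be the monotone staircase of points $z=(x,u)$ with $u\in\partial f(x)$ and $u$ between the smallest and largest edge slopes. Then $\Gamma\subset[0,B]\times[-B,B]$. Represent the rows and columns by points of $\Gamma$, so that $M$ is a restriction of
$$
M(z,z')=f(x)-f(x')-u'(x-x')\ge0 .
$$
Direct calculation gives $M(z,z')+M(z',z)=(x-x')(u-u')$. If $c=(x_c,u_c)$ lies between $z$ and $z'$ on $\Gamma$, it also gives
$$
M(z,z')=M(z,c)+M(c,z')+|x-x_c|\,|u'-u_c|.\tag{9}
$$

Put $\lambda=\log B$, $H=\lceil\sqrt\lambda\,\rceil$ and $L=\lceil\lambda^3\rceil$. Fix $s\in[B^{-2},B^2]$. Cut $\Gamma$ into consecutive arcs whose width and height have product $s$, except that the last product may be smaller. All widths but the last lie in $[s/(2B),B]$.

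Let $J=\lceil\log_2(2B^4)\rceil+1$. Among $J$ consecutive full arcs, traversed in either direction, some arc is at most twice as wide as its predecessor. By (9), the value of $M$ across these two arcs is at least $s/2$. Also by (9), $M$ is superadditive along $\Gamma$. Therefore $M(z,z')\ge6Ls$ whenever at least $T=12LJ$ arcs lie strictly between the arcs of $z$ and $z'$.

Group the rows by their arc index modulo $2T+1$. Group them further by the dyadic intervals containing
$$
M(z,c)+s\qquad\text{and}\qquad|x-x_c|+s/(2B),
$$
for each of the two endpoints $c$ of their arc. There are $\lambda^{O(1)}$ groups. Within a group, a column $z'$ has entries below $6Ls$ on at most one arc. Any two rows of the group on that arc satisfy
$$
M(z_1,z')\le2M(z_2,z')+4s .
$$
This follows from (9) if $z'$ is outside the arc. If $z'$ is inside, both entries are at most $s$.

Call a column near if it has an entry below $s$ in the group. The rectangle of near columns splits at $6s$ with gap $L$. The rectangle of the other columns splits at $s/L$, with no blocks.

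Intersect these partitions for $s_g=B^{2-4g/H}$, $1\le g\le H$, and take $\sigma_0=6B^2$. The ratios $t_g$ lie in $[B^{-5/H},1/L]$. By the Cauchy–Schwarz inequality, an arc of product at most $2s_{g-1}$ meets at most $\sqrt{2s_{g-1}/s_g}+3$ arcs of the next scale. This gives (A2) with $k=1$.

Since $6s_H<1/B$, the blocks of level $H$ consist of zeros. Each column vanishes at just two consecutive vertices, so dividing the rows by parity gives (A3). Theorem 1, summed over $\lambda^{O(H)}$ rectangles, proves the result. ∎

### 4.3 Random Datasets

Call a convex body $K\subset\mathbb R^n$ *$\kappa_0$-round* if its boundary is $C^2$ with principal curvatures in $[1/\kappa_0,\kappa_0]$. By Blaschke's rolling theorem [15], each boundary point has an inner tangent ball of radius $1/\kappa_0$ and an outer tangent ball of radius $\kappa_0$. Thus, if $\nu$ is the outer unit normal at $z\in\partial K$,
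$$
\frac{|z-z'|^2}{2\kappa_0}\le\langle\nu,z-z'\rangle\le\frac{\kappa_0|z-z'|^2}2\qquad\forall z'\in\partial K.\tag{10}
$$

**Proposition 2.** *Fix $n\ge2$ and $\kappa_0$, and let $\delta$ be small. Let $K$ be $\kappa_0$-round. Let $P\subset K$ be a polytope with $v$ vertices, within Hausdorff distance $\delta^2$ of $K$, with $O(\log(1/\delta))$ vertices in each ball of radius $\delta$. Then*
$$
\operatorname{sxc}(P)\le v^{\alpha_{n-1}}\Psi(1/\delta),\qquad v=\delta^{-(n-1)+o(1)} .
$$

**Proof.** After a translation and a bounded rescaling, we may assume $K\subset\mathbb B$. Every vertex is within $O(\delta^2)$ of $\partial K$. Comparison of surface areas shows that the vertex set is $(n-1)$-dimensional at resolution $\delta$, which also bounds $v$ from above. By (10), the vertex maximizing $\langle\nu,\cdot\rangle$ is within $O(\delta)$ of $z$. This bounds $v$ from below.

Let $\theta$ be the functional of a facet with outer unit normal $\nu$, and let $z\in\partial K$ have the same normal. If $x$ is a vertex and $z'$ is a nearest boundary point, then $\theta(x)=\langle\nu,z-z'\rangle+O(\delta^2)$. By (10), condition (8) holds with $Z=\{z\}$. Now apply the factorization in the proof of Theorem 2, followed by Lemma 1. ∎

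**Theorem 4.** *Fix $n\ge2$ and a round body $K\subset\mathbb R^n$. Let $S$ consist of $N$ independent uniform points of $\partial K$, or of $K$, and let $v$ be the number of vertices of $\operatorname{conv}S$. With probability tending to one as $N\to\infty$,*
$$
\Omega(v^{1/4})\le\operatorname{sxc}(\operatorname{conv}S)\le v^{\alpha_{n-1}+o(1)} .
$$
*In particular, $\operatorname{sxc}(\operatorname{conv}S)=v^{1/4+o(1)}$ for $n\le17$. The upper bound also holds for $\mathcal C_1(S)$.*

**Proof.** Put $\delta=C(\log N/N)^{1/(n-1)}$ in the first case and $\delta=C(\log N/N)^{1/(n+1)}$ in the second, where $C$ is a large constant.

By (10), every cap of depth $\delta^2/2$ has probability at least $C'\log N/N$, where $C'\to\infty$ with $C$. A union bound over a $\delta^3$-net of directions shows that, with high probability, $\operatorname{conv}S$ is within $\delta^2$ of $K$.

The points of a ball of radius $2\delta$ that lie within $\delta^2$ of $\partial K$ have total probability $O(\log N/N)$. Chernoff's inequality and a union bound over a $\delta$-net of centers give the remaining hypothesis of Proposition 2. This proves the upper bounds.

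The lower bound is the argument of [9]. A description of size $m$ is defined over a field generated by $O(m^4)$ real numbers. By the Tarski–Seidenberg theorem, the coordinates of the vertices are algebraic over this field. Almost surely, each sample point has a coordinate that is transcendental over the field generated by the other points. Hence $v=O(m^4)$. ∎

For example, the constraints (1) with $d=1$ for $N$ random points in a disc have an exact description of size $N^{1/12+o(1)}$. For a three-dimensional ball, the size is $N^{1/8+o(1)}$. In view of [11], these sizes are essentially the square roots of the best possible with linear programming.

### 4.4 Approximation of Convex Bodies

Let $m(K,\epsilon)$ be the least value of $\operatorname{sxc}(Q)$ over convex sets $Q$ within Hausdorff distance $\epsilon$ of $K$.

**Theorem 5.** *Fix $n\ge2$ and $\kappa_0\ge2$, and let $\epsilon\to0$.*

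1. *Every convex body $K\subset2\mathbb B\subset\mathbb R^2$ satisfies $m(K,\epsilon)\le\epsilon^{-1/8}\,\Psi(1/\epsilon)$.*
2. *Every $\kappa_0$-round body $K\subset\mathbb R^n$ satisfies $m(K,\epsilon)\le\epsilon^{-\max\{(n-1)/8,\,(n-5)/6\}}\,\Psi(1/\epsilon)$.*
3. *For each small $\epsilon$, some $2$-round body $K\subset2\mathbb B\subset\mathbb R^n$ satisfies $m(K,\epsilon)=\Omega\big(\epsilon^{-(n-1)/8}\log^{-1/4}(1/\epsilon)\big)$.*

**Proof.** For part 1, approximate $K$ within $\epsilon/2$ by a polygon with $O(\epsilon^{-1/2})$ vertices [5]. Round the vertices to a grid of side $\epsilon/2$, and apply Theorem 3.

For part 2, take the convex hull of a maximal $c\sqrt\epsilon$-separated subset of $\partial K$, with $c$ a small constant. By (10), Proposition 2 applies with $\delta=\sqrt\epsilon$, and the hull has $O(\epsilon^{-(n-1)/2})$ vertices.

For part 3, we adapt the counting argument of Averkov, Kaibel and Weltge [1]. Choose $\Omega(\epsilon^{-(n-1)/2})$ disjoint caps of radius $C\sqrt\epsilon$ on the unit sphere. On each, place a smooth bump of height $6\epsilon$ with second derivatives $O(C^{-2})$. For large $C$, the sum of $1$ and any subfamily of these bumps is the support function of a $2$-round body. This gives $\exp(\Omega(\epsilon^{-(n-1)/2}))$ bodies at mutual distance at least $6\epsilon$.

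Suppose that each is within $\epsilon$ of a set $Q$ with $\operatorname{sxc}(Q)\le m$. Choose an $\epsilon$-net of $Q$ with $p=O(\epsilon^{-n})$ points, and matrices $X_1,\dots,X_p$ that lift them. After restricting to the range of their average and applying a congruence, we may assume that the average is an identity matrix $I$ of size $m'\le m$. Then $\|X_i-I\|_F\le\Delta:=pm$.

Let $\Pi$ be the orthogonal projection onto the span of the $X_i-I$. Write the projection to $Q$ as $I+Y\mapsto z_0+\pi Y$, with $\pi=\pi\Pi$. The set
$$
Q'=\{z_0+\pi Y:\ \Pi Y=Y,\ \|Y\|_F\le\Delta,\ I+Y\succeq0\}
$$
lies in $Q$ and contains the net. It is therefore within $2\epsilon$ of the body. Every $Y$ in the range of $\Pi$ with $\|Y\|_F\le1$ is feasible, so $|z_0|$ and $\|\pi\|$ are $O(1)$.

Suppose that two triples $(\Pi,\pi,z_0)$ and $(\tilde\Pi,\tilde\pi,\tilde z_0)$, with the same $m'$, differ by at most $\eta$ in norm. The map $Y\mapsto\tilde\Pi Y/(1+\eta\Delta)$ sends feasible matrices for the first to feasible matrices for the second. By symmetry, the two sets are within $O(\eta\Delta^2)$ of each other.

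Hence distinct bodies of our family with the same $m'$ have triples at distance $\Omega(\epsilon/\Delta^2)$. The triples lie in a bounded subset of a normed space of dimension $O(m^4)$. Comparing volumes gives
$$
\epsilon^{-(n-1)/2}=O\big(m^4\log(m/\epsilon)\big),
$$
which proves part 3. ∎
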